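\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\w}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\newcommand{\p}{\partial}
\newcommand{\V}{\mathcal V}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathcal I}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newtheorem{mythm}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{myrem}{Remark}
\newtheorem{myass}{Assumption}

\title{\LARGE\bf A square-root law for resynchronization of lossless sixth-order machine networks under slow dispatch control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much control action a network of sixth-order synchronous machines without mechanical damping needs in order to reach the optimal dispatch from every initial state. The network is lossless, its Kron-reduced graph is complete, and it satisfies a nondegeneracy assumption that is generic for moderately salient machines. It is shown that, as the bandwidth $g$ of a distributed averaging controller tends to zero, the power transfer up to which all solutions converge is of exact order $\sqrt g$. The constant is bounded on both sides in terms of the smallest rotor loss of the network when it splits into slipping clusters. The bounds do not depend on the inertias. They coincide if the two axes of each machine have equal subtransient damping, or if the smallest loss is attained by two clusters. Moreover, in almost every direction, a transfer of order $\sqrt g$ keeps an open set of solutions out of step forever.
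\end{abstract}

\section{INTRODUCTION}

After a severe disturbance, the machines of a power network may fall apart into groups that rotate at different speeds. Whether they pull back into step is a global question, which the stability of the operating point does not settle. The answer depends on the dissipation in the system, and hence on the machine model.

Stegink, De Persis and van der Schaft \cite{source,energy} gave a port-Hamiltonian description of networks of sixth-order machines. In \cite{source} they proved local convergence to the optimal dispatch under a distributed controller based on \cite{trip}. For the two-axis model, the equilibria at which such passivity arguments apply were later characterized in \cite{ishizaki}. The model of \cite{source} has no mechanical damping, so energy is dissipated only in the rotor circuits and in the controller. Its local theorem holds however weak the controller is. It is therefore natural to ask how weak the controller may be if \emph{every} solution is to converge.

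For the swing equation $m\ddot\delta+k\dot\delta+b\sin\delta=P$ the answer is classical. All solutions converge when $|P|$ is below a critical value, which behaves like $\frac4\pi k\sqrt{b/m}$ for small damping $k$ \cite{tricomi,gh}. Sufficient conditions for global or almost global convergence are known for networks of swing-type equations \cite{asv,schiffer}, and for detailed models of one machine on an infinite bus \cite{zaretskiy,barabanov,natarajan}. Asynchronous operation has long been studied by torque balance, averaging and simulation \cite{machowski,skubov,hiyama}, and the decay of the asynchronous torque at large slip is well known. We are not aware of a sharp global threshold for a multi-machine model with rotor circuits.

Our approach compares two powers. A controller of bandwidth $g$ that schedules the transfer $P$ feeds at most $\|P\|^2/(4g)$ on average into the motion of the rotors, in a norm fixed by the controller. A network that has split into slipping clusters dissipates a certain minimal power in its rotors, and this power stays positive as the slip grows. The difficulty is that the clusters are not known in advance and can change along a solution.

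The main contribution is to show that this comparison determines the threshold. Let $\rho(g)$ be the infimum of $\|P\|$ over the transfers for which some solution fails to converge. For lossless networks with a complete reduced graph that satisfy Assumption \ref{ass:main}, we prove that
\begin{align*}
(2\sqrt a-o(1))\sqrt g\le\rho(g)\le(2\sqrt{\bar a}+o(1))\sqrt g\qquad(g\to0).
\end{align*}
Here $0<a\le\bar a$ are minimal rotor losses, computed from finitely many static states. They are equal for two machines, for two weakly tied areas that each satisfy the assumption, and for any number of machines with equal subtransient damping in both axes. Thus the gain that a small transfer requires is quadratic in the transfer and, to leading order, bounded independently of inertia. For the swing equation it is linear and grows with inertia. The results are asymptotic, and we give no explicit bound on how small $g$ must be.

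Section \ref{sec:pre} recalls the model and the controller. Section \ref{sec:energy} introduces the energy and the losses of a split network, whose dynamics is studied in Section \ref{sec:dampers}. The power supplied by the controller is bounded in Section \ref{sec:balance}, and out-of-step solutions are constructed in Section \ref{sec:out}. The theorems are proven in Section \ref{sec:main}, and Section \ref{sec:conc} lists what remains open.

\section{PRELIMINARIES}\label{sec:pre}

\subsection{Multi-Machine Model}
Let $\V=\{1,\dots,n\}$, $n\ge2$, index the machines. Machine $i$ has rotor angle $\delta_i$, frequency deviation $\w_i$, transient emfs $E_{qi}',E_{di}'$ and subtransient emf $\psi_i=E_{qi}''+jE_{di}''$. With $\delta_{ik}=\delta_i-\delta_k$, its currents are given by
\begin{align*}
u_i:=I_{di}-jI_{qi}=\sum_{k\ne i}b_{ik}\big(e^{-j\delta_{ik}}\psi_k-\psi_i\big).
\end{align*}
Writing $^*$ for complex conjugation, the model of \cite{source} reads
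\begin{equation}\label{eq:model}
\begin{aligned}
\dot\delta_i&=\w_i,& M_i\dot\w_i&=P_{mi}-P_{di}-\im(\psi_iu_i^*),\\
T_{di}'\dot E_{qi}'&=E_{fi}-E_{qi}'+(X_{di}-X_{di}')\re u_i,&
T_{qi}'\dot E_{di}'&=-E_{di}'+(X_{qi}-X_{qi}')\im u_i,\\
T_{di}''\dot E_{qi}''&=E_{qi}'-E_{qi}''+(X_{di}'-X_{di}'')\re u_i,&
T_{qi}''\dot E_{di}''&=E_{di}'-E_{di}''+(X_{qi}'-X_{qi}'')\im u_i.
\end{aligned}
\end{equation}
The demand $P_d$ is constant. The inertias $M_i$, the time constants and the excitations $E_{fi}$ are positive constants. In both axes $X>X'>X''>0$, and $X_{di}''=X_{qi}''$.

Throughout, $b_{ik}=b_{ki}>0$ for \emph{all} $i\ne k$. This is what Kron reduction \cite{kron} produces from a connected inductive network between the machine terminals. If that network has Laplacian $L_T$, then $X_{di}''X_{dk}''b_{ik}$ is an entry of the positive matrix $(\diag(1/X_{di}'')+L_T)^{-1}$. We abbreviate
\begin{align*}
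x_{di}=X_{di}-X_{di}'',\quad x_{qi}=X_{qi}-X_{qi}'',\quad
\kappa_{di}=\frac{X_{di}'-X_{di}''}{T_{di}''},\quad
\kappa_{qi}=\frac{X_{qi}'-X_{qi}''}{T_{qi}''},\quad
\bar\kappa_i=\frac{\kappa_{di}+\kappa_{qi}}2,
\end{align*}
and call $\kappa_{di},\kappa_{qi}$ the subtransient damping coefficients.

\subsection{Controller}
Let $Q=Q^T>0$. The cost $\frac12P_m^TQP_m$ is minimized, subject to power balance, by $P_m=Q^{-1}\1\lambda$ with $\lambda=\1^TP_d/\1^TQ^{-1}\1$. The \emph{scheduled transfer} $P:=Q^{-1}\1\lambda-P_d$ can be any vector in $\1^\perp$. Consider the controller
\begin{align}\label{eq:controller}
T\dot\theta=-gL_c\theta-g^2Q^{-1}\w,\qquad P_m=Q^{-1}\theta-gK\w,\qquad 0<g\le1,
\end{align}
where $T,K>0$ are diagonal and $L_c$ is the Laplacian of a connected undirected weighted graph. This is the controller of \cite{source} with parameters $(T/g^2,L_c/g,gK)$. All poles of the loop formed by \eqref{eq:controller} and the inertias are proportional to $g$, so we call $g$ the bandwidth.

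A solution \emph{resynchronizes} if the emfs and the real numbers $\delta_{ik}$ converge, $\w\to0$, and $P_m\to Q^{-1}\1\lambda$. The limit is not required to be stable. A solution is \emph{out of step} if $\w$, $\theta$, the emfs and the $e^{j\delta_{ik}}$ are periodic and some $\delta_{ik}$ is unbounded.

The static damping supplied by the controller is $g\Gamma$, where
\begin{align*}
\Gamma=\Pi^T(K+Q^{-1}L_c^+Q^{-1})\Pi,\qquad \Pi=I-\frac{\1\1^TQ^{-1}}{\1^TQ^{-1}\1},
\end{align*}
and $^+$ denotes the pseudoinverse. Note that $\Gamma\ge0$ has kernel $\mathbb R\1$. For each $w=\Pi w$ there is a unique $\xi(w)$ with
\begin{align}\label{eq:static}
L_c\xi(w)=-Q^{-1}w,\qquad Kw-Q^{-1}\xi(w)=\Gamma w.
\end{align}
On $\1^\perp$ we use the norm $\|p\|^2=p^T\Gamma^+p$. The Euclidean norm is $|\cdot|$, and $c,C$ denote positive constants independent of $g$.

\section{ENERGY FUNCTIONS}\label{sec:energy}

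\subsection{Electrical Energy}
The Hamiltonian of \cite{source} is shown there to be dissipative if $4(X'-X'')T'>(X-X')T''$ in each axis. Reweighting one of its terms makes this condition unnecessary. We identify $\mathbb C$ with $\mathbb R^2$ and put
\begin{align*}
v_i=e^{j\delta_i}\psi_i,\qquad h_i(\psi_i)=\frac{(\re\psi_i-E_{fi})^2}{2x_{di}}+\frac{(\im\psi_i)^2}{2x_{qi}}.
\end{align*}

\begin{myprop}\label{prop:ph}
There are affine coordinates $E=(\psi,z)\in\mathbb R^{4n}$ for the emfs in which \eqref{eq:model} becomes
\begin{gather}
\dot\delta=\w,\qquad M\dot\w=P_m-P_d-\nabla_\delta U,\qquad \dot E=-\Lambda\nabla_EU,\label{eq:ph}\\
U=\sum_ih_i(\psi_i)+\frac12|z|^2+\frac12\sum_{i<k}b_{ik}|v_i-v_k|^2.\notag
\end{gather}
The matrix $\Lambda$ is constant and $\Lambda+\Lambda^T>0$. Its $(\psi,\psi)$ block acts on the $i$th component as $\mathcal K_i\psi_i=\kappa_{di}\re\psi_i+j\kappa_{qi}\im\psi_i$.
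\end{myprop}
\begin{proof}
Differentiation gives $\p U/\p\delta_i=\im(\psi_iu_i^*)$ and $\nabla_{\psi_i}U=\nabla h_i-u_i$. Consider one axis of one machine and drop the indices. Then $u$ stands for $\re u_i$ or $\im u_i$, with $E_f=0$ in the second case. Put $\hat X=X-X'$, $\hat X'=X'-X''$ and
\begin{align*}
r=(E''-E_f)/x-u,\qquad \tilde z=E'-E_f-\hat X(E''-E_f)/x.
\end{align*}
Then $\dot E''=-\kappa r+\tilde z/T''$ and $\dot{\tilde z}=\gamma r-\alpha\tilde z$, where
\begin{align*}
\alpha=\frac1{T'}+\frac{\hat X}{xT''},\qquad \gamma=\frac{\hat X\hat X'}{xT''}-\frac{\hat X}{T'}<\hat X'\alpha.
\end{align*}
With $z=\sqrt\mu\,\tilde z$, the gradient of $U$ in $(E'',z)$ is $(r,z)$, and the dissipation is
\begin{align*}
\kappa r^2-(1/T''+\mu\gamma)r\tilde z+\mu\alpha\tilde z^2.
\end{align*}
If $\gamma=0$, this form is positive definite for large $\mu$. Otherwise take $\mu=1/(|\gamma|T'')$. For $\gamma<0$ the cross term vanishes. For $\gamma>0$ definiteness is equivalent to $\gamma<\hat X'\alpha$.
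\end{proof}

We write $\D=\nabla_EU^T\Lambda\nabla_EU$ for the rotor dissipation. The function $U$ is periodic in $\delta$, and quadratic and uniformly convex in $E$. Hence
\begin{align}\label{eq:coercive}
|\dot E|\le C(1+|E|),\qquad |E|^2+U\le C(1+\D).
\end{align}
In particular, closed-loop solutions exist for all $t\ge0$.

\subsection{Split Networks}
Let $\C$ be a partition of $\V$ into \emph{clusters}. It is \emph{proper} if it has at least two clusters. Let $\N_\C$ be the span of the indicator vectors $\1_A$, $A\in\C$. Averaging $U$ over independent rotations of the clusters gives a function $U_\C$. It is obtained from $U$ by deleting the terms
\begin{align*}
U_{ik}=-b_{ik}\re(v_iv_k^*)
\end{align*}
with $i,k$ in different clusters. For a cluster $B$ and a machine $i\notin B$, define
\begin{align*}
J_{iB}=\sum_{k\in B}b_{ik}e^{-j\delta_{ik}}\psi_k,\qquad J_i=\sum_{B\not\ni i}J_{iB},\qquad u_i^\C=u_i-J_i.
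\end{align*}
Thus $J_{iB}$ is the current that $B$ drives through machine $i$, and
\begin{align}\label{eq:gradC}
\nabla_{\psi_i}U_\C=\nabla h_i-u_i^\C,\qquad \p U_\C/\p\delta_i=\im\big(\psi_i(u_i^\C)^*\big).
\end{align}
A critical point $(\delta,E)$ of $U_\C$ is called a \emph{$\C$-state}. The mutual loss of two distinct clusters is
\begin{align*}
a_{AB}=\sum_{i\in A}\bar\kappa_i|J_{iB}|^2+\sum_{i\in B}\bar\kappa_i|J_{iA}|^2.
\end{align*}

\begin{myass}\label{ass:main}
For every partition $\C$, including $\{\V\}$, every $\C$-state satisfies the following:
\begin{itemize}
\item[(a)] the kernel of $\nabla^2U_\C$ is $\N_\C\times\{0\}$;
\item[(b)] $a_{AB}>0$ for all distinct $A,B\in\C$.
\end{itemize}
\end{myass}

The assumption involves neither the demand nor the controller, and it requires no definiteness. Since $E$ is bounded on the set of $\C$-states, (a) implies that there are finitely many of them up to rotations of the clusters. At least one exists, namely a minimizer of $U_\C$.

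For proper $\C$ define
\begin{align*}
\bar\ell_\C=\sum_i\bar\kappa_i\sum_{B\not\ni i}|J_{iB}|^2=\sum_{\{A,B\}}a_{AB}.
\end{align*}
Let $\ell_\C=\bar\ell_\C$ if $\C$ has two clusters. Otherwise let $\ell_\C$ be the same sum with $\min(\kappa_{di},\kappa_{qi})$ in place of $\bar\kappa_i$. The \emph{minimal rotor losses} are
\begin{align*}
a_\C=\min_{\C\text{-states}}\ell_\C,\qquad \bar a_\C=\min_{\C\text{-states}}\bar\ell_\C,\qquad
a=\min_{\C\text{ proper}}a_\C,\qquad \bar a=\min_{\C\text{ proper}}\bar a_\C.
\end{align*}
They are positive under Assumption \ref{ass:main}. The next result shows that this assumption is mild.

\begin{myprop}\label{prop:generic}
Suppose that the saliency is moderate, in the sense that
\begin{align}\label{eq:sal}
|x_{di}-x_{qi}|\max_kE_{fk}<x_{qi}E_{fi},\qquad i\in\V.
\end{align}
Then Assumption \ref{ass:main} holds for Lebesgue almost all positive weights $(b_{ik})_{i<k}$. If $n=2$, it holds for every $b_{12}>0$.
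\end{myprop}
\begin{proof}
Apart from $\frac12|z|^2$, the function $U_\C$ is the sum over the clusters $A$ of
\begin{align*}
\sum_{i\in A}h_i(e^{-j\delta_i}v_i)+\frac12v_A^*L_Av_A,
\end{align*}
where $L_A$ is the principal submatrix of the Laplacian with weights $b_{ik}$. Write $\psi_i=r_i+js_i$ and $m_i=r_i/x_{qi}+(E_{fi}-r_i)/x_{di}$. In the coordinates $(\delta,v)$ the critical point equations are
\begin{align}\label{eq:crit}
m_is_i=0,\qquad e^{j\delta_i}\nabla h_i(\psi_i)+(L_Av_A)_i=0,\qquad i\in A.
\end{align}

At a node of $A$ where $|v_i|$ is largest, the second equation gives $r_i(r_i-E_{fi})/x_{di}+s_i^2/x_{qi}\le0$. Hence $0\le r_i\le E_{fi}$, so $m_i>0$ and $s_i=0$. It follows that $|v_k|\le\max_lE_{fl}$ on $A$, and \eqref{eq:sal} yields $m_k>0$ for all $k\in A$. Now $x_{qi}$ enters the second equation only through a multiple of $s_i$. The critical points and the Hessian kernels are therefore those of the case $x_{qi}=x_{di}$.

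In that case, minimizing over $v_A$ leaves, up to a constant,
\begin{align}\label{eq:kur}
-\sum_{i<k}G_{ik}\cos\delta_{ik},\qquad G=Z\big(\diag(1/x_{di})+L_A\big)^{-1}Z,\quad Z=\diag(E_{fi}/x_{di}),
\end{align}
with indices in $A$. We claim that for almost all $(G_{ik})_{i<k}$ the critical points of \eqref{eq:kur} are nondegenerate modulo rotation. If the angles are not all congruent modulo $\pi$, the pairs with $\sin\delta_{ik}\ne0$ form a connected graph. The derivative of the gradient with respect to $G$ is then onto $\1^\perp$, and parametric transversality applies. At each of the finitely many remaining configurations, the Hessian is a Laplacian with weights $\pm G_{ik}$. Its reduced determinant is a nonzero polynomial in $G$. This proves the claim.

The map $b\mapsto(G_{ik})_{i<k}$ is analytic, with $G_{ik}=E_{fi}E_{fk}b_{ik}+O(|b|^2)$. So it is a submersion almost everywhere, and preimages of null sets are null. This proves (a).

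For (b), note that $v_B\ne0$ by \eqref{eq:crit}. Thus $a_{AB}>0$ if one of the two clusters is a singleton. Otherwise fix $i\in A$. Since a second node lies outside $B$, the row $(b_{ik})_{k\in B}$ can be varied in an open set while $L_B$ is kept fixed. For almost every $L_B$ there are finitely many critical $v_B$ up to rotation. For each of them, $\sum_{k\in B}b_{ik}v_k=0$ is a nontrivial linear condition on that row. Fubini's theorem gives (b).

If $n=2$, then $G_{12}>0$ for $A=\V$, and all other clusters are singletons. So no weight is exceptional.
\end{proof}

\section{SYNCHRONIZATION BY DAMPER WINDINGS}\label{sec:dampers}

When the clusters slip quickly and the inputs are small, the network is described by the \emph{free $\C$-system}
\begin{align}\label{eq:free}
\dot\delta=\w,\qquad M\dot\w=-\nabla_\delta U_\C,\qquad \dot E=-\Lambda\nabla_EU_\C.
\end{align}
Its \emph{reduced state} $y$ consists of $E$ and of the angle differences (modulo $2\pi$) and frequency differences within the clusters. The momentum of each cluster is conserved. Therefore
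\begin{align*}
H_\C(y)=U_\C+\min_{w\in\N_\C}\tfrac12(\w-w)^TM(\w-w)
\end{align*}
satisfies $\dot H_\C=-\nabla_EU_\C^T\Lambda\nabla_EU_\C$. The sublevel sets of $H_\C$ are compact. The equilibria of the reduced dynamics are the $\C$-states with zero frequency differences. Note that $\ell_\C$ is a function of $y$.

\begin{myprop}\label{prop:free}
Let Assumption \ref{ass:main} hold. Then $H_\C$ is strictly decreasing along every nonconstant reduced solution of \eqref{eq:free}, and every reduced solution converges to an equilibrium.
\end{myprop}
\begin{proof}
Suppose $H_\C$ is constant on an interval. By analyticity, $\nabla_EU_\C=0$ for all $t\ge0$, so $E$ is constant. By \eqref{eq:gradC}, $u^\C$ and then $\nabla_\delta U_\C$ are constant. As $\w$ is bounded, $\nabla_\delta U_\C=0$ and $\w$ is constant.

Refine $\C$ to a partition $\C'$ according to the values of $\w_i$. Then $u^{\C'}$ is constant as well. For $i\in A\in\C$, the constant $u_i^\C-u_i^{\C'}$ is the sum of the $J_{iB}$ over $B\in\C'$ with $i\notin B\subset A$. These terms rotate at distinct nonzero frequencies, so each of them vanishes. By \eqref{eq:gradC} the state is a $\C'$-state, at which any two clusters contained in the same $A$ have zero mutual loss. Assumption \ref{ass:main}(b) forces $\C'=\C$, so the reduced solution is constant.

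Convergence follows from LaSalle's principle, since there are finitely many equilibria.
\end{proof}

\begin{myprop}\label{prop:avg}
Consider a sequence of solutions of \eqref{eq:ph}, indexed by $N$, whose inputs $P_m-P_d$ tend to zero uniformly on $t\ge0$. Suppose that their reduced states satisfy $y^N(0)\to y_0$, and that $|\w_i^N(0)-\w_k^N(0)|\to\infty$ whenever $i,k$ lie in different clusters. Then $y^N$ converges, uniformly on bounded intervals, to the reduced solution $y$ of \eqref{eq:free} with $y(0)=y_0$. If $\C$ is proper, then for every $\tau>0$,
\begin{align}\label{eq:lossbound}
\liminf_{N\to\infty}\int_0^\tau\D^N\,dt\ge\int_0^\tau\ell_\C(y)\,dt.
\end{align}
\end{myprop}
\begin{proof}
By \eqref{eq:coercive}, $E^N$, $\dot E^N$ and $\dot\w^N$ are uniformly bounded on $[0,\tau]$. Hence so are $y^N$ and $\dot y^N$. Let $\delta_A$ be the angle of a reference machine in cluster $A$. For $A\ne B$, the derivative of $\delta_A^N-\delta_B^N$ tends to infinity in modulus, uniformly on $[0,\tau]$, and its second derivative is bounded. Integration by parts gives
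\begin{align}\label{eq:osc}
\sup_{t\le\tau}\Big|\int_0^tf(y^N)e^{jm(\delta_A^N-\delta_B^N)}\,dt'\Big|\to0
\end{align}
for every smooth $f$ and every integer $m\ne0$. The components of $\nabla(U-U_\C)$ are sums of such integrands. The first claim now follows from Gronwall's inequality.

Substitute $\nabla_EU=\nabla_EU_\C-(J,0)$ into $\D$. The term quadratic in $\nabla_EU_\C$ is nonnegative, and the integrals of the cross terms tend to zero by \eqref{eq:osc}. The remaining term is the sum over $i$ of
\begin{align*}
\kappa_{di}(\re J_i)^2+\kappa_{qi}(\im J_i)^2
=\bar\kappa_i|J_i|^2+\tfrac12(\kappa_{di}-\kappa_{qi})\re(J_i^2)
\ge\min(\kappa_{di},\kappa_{qi})|J_i|^2.
\end{align*}
By \eqref{eq:osc}, the integral of $|J_i|^2-\sum_{B\not\ni i}|J_{iB}|^2$ tends to zero. If there are two clusters, so does the integral of $J_i^2$. This proves \eqref{eq:lossbound}.
\end{proof}

\section{CLOSED-LOOP POWER BALANCE}\label{sec:balance}

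Put $\eps=\sqrt g$, $P=\eps p$, $\nu=\eps\w$ and $\theta=\1\lambda+\eps\xi$. The closed loop becomes
\begin{equation}\label{eq:cl}
\begin{aligned}
\dot\delta&=\nu/\eps,& M\dot\nu&=\eps^2(p+Q^{-1}\xi-K\nu)-\eps\nabla_\delta U,\\
\dot E&=-\Lambda\nabla_EU,& T\dot\xi&=-\eps^2(L_c\xi+Q^{-1}\nu).
\end{aligned}
\end{equation}
Let $\zeta=(\nu,\xi)$, and write $\eps^2\mathcal A\zeta$ for the part of $\dot\zeta$ that is linear in $\zeta$. The energy $W=\frac12\nu^TM\nu+\frac12\xi^TT\xi+\eps^2U$ satisfies
\begin{align}\label{eq:W}
\dot W=\eps^2\big(p^T\nu-\nu^TK\nu-\xi^TL_c\xi-\D\big).
\end{align}
The power available to the relative motion of the clusters is measured by
\begin{align*}
\|p\|_\C^2:=4\max_{w\in\N_\C}\big(p^Tw-w^T\Gamma w\big)\le\|p\|^2.
\end{align*}
For a partition $\{A,B\}$ this equals $(\1_A^Tp)^2/(\1_A^T\Gamma\1_A)$, where $\1_A^Tp$ is the scaled transfer across the cut.

\begin{myprop}\label{prop:balance}
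Let $p$ range over a bounded subset of $\1^\perp$ and let $0<\eps\le1$.
\begin{itemize}
\item[(a)] The matrix $\mathcal A$ is Hurwitz. Along every solution of \eqref{eq:cl}, $\zeta$ and $E$ are bounded and $\limsup_{t\to\infty}|\zeta|\le C$.
\item[(b)] If $|\w_i-\w_k|\le R$ for all $t\ge0$ and all $i,k$ in a common cluster of $\C$, then
\begin{align*}
\limsup_{t\to\infty}\frac1t\int_0^t\D\,dt'\le\frac14\|p\|_\C^2+C\eps R.
\end{align*}
\end{itemize}
The constant $C$ does not depend on the solution.
\end{myprop}
\begin{proof}
Let $S=(\1^TM\nu)(\1^TT\xi)$. Since $\1^Tp=\1^T\nabla_\delta U=0$, we have $\dot S=\eps^2q(\zeta)$ with
\begin{align*}
q=(\1^TQ^{-1}\xi-\1^TK\nu)\,\1^TT\xi-(\1^TM\nu)(\1^TQ^{-1}\nu).
\end{align*}
This form is positive definite on $\{0\}\times\mathbb R\1$, which is the kernel of $\nu^TK\nu+\xi^TL_c\xi$. So $\nu^TK\nu+\xi^TL_c\xi+\beta q$ is positive definite for small $\beta>0$. For small $\beta$, the function $V=W-\beta S$ also lies between two constant multiples of $|\zeta|^2+\eps^2U$. By \eqref{eq:coercive} and \eqref{eq:W},
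\begin{align*}
\dot V\le\eps^2(C-cV).
\end{align*}
This gives the bounds in (a). The same computation without $p$ and $U$ shows that $\mathcal A$ is Hurwitz.

For (b), choose times tending to infinity along which the upper limit is attained and the time averages of $\nu,\xi$ converge, say to $\bar\nu,\bar\xi$. Boundedness of $\xi$ gives $L_c\bar\xi=-Q^{-1}\bar\nu$. Hence $\bar\nu=\Pi\bar\nu$ and $\bar\nu^TK\bar\nu+\bar\xi^TL_c\bar\xi=\bar\nu^T\Gamma\bar\nu$. Averaging \eqref{eq:W} and using Jensen's inequality bounds the upper limit by $p^T\bar\nu-\bar\nu^T\Gamma\bar\nu$. Finally, $|\bar\nu|\le C$ and $\bar\nu$ is within distance $C\eps R$ of $\N_\C$.
\end{proof}

\section{OUT-OF-STEP SOLUTIONS}\label{sec:out}

Fix a proper partition $\C$ and a $\C$-state $x^0=(\delta^0,E^0)$ with mutual losses $a_{AB}$. Write $w_A$ for the value of $w\in\N_\C$ on $A$. Call $w$ \emph{admissible} if $w=\Pi w$, the $w_A$ are distinct, their differences are commensurable, and no three of them are in arithmetic progression. Admissible vectors are dense in $\Pi\N_\C$. The construction below is a Lyapunov--Schmidt reduction of the kind that is standard in averaging theory \cite{hale}.

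\begin{myprop}\label{prop:periodic}
Let Assumption \ref{ass:main} hold, let $w$ be admissible and let $p\in\1^\perp$. For all small $\eps$ there is $p_\eps\in\1^\perp$ with $p_\eps-p\in\N_\C$ and
\begin{align}\label{eq:force}
\1_A^Tp_\eps=\1_A^T\Gamma w+\sum_{B\ne A}\frac{a_{AB}}{w_A-w_B}+O(\eps),\qquad A\in\C,
\end{align}
such that \eqref{eq:cl}, with $p_\eps$ in place of $p$, has an out-of-step solution. If $w$ is replaced by $\sigma w$, this holds uniformly for $\sigma$ in compact subsets of $(0,\infty)$, and $p_\eps$ is continuous in $\sigma$.
\end{myprop}
\begin{proof}
Use the time $s=t/\eps$ and fix a common period of the functions $e^{j(w_A-w_B)s}$. For a function $f$ with this period, let $\langle f\rangle$ be its mean, and let $\I f$ be the zero-mean primitive of $f-\langle f\rangle$. We seek a solution of the form
\begin{align*}
\nu=w+\tilde\nu,\qquad \delta=\bar\delta+ws+\I\tilde\nu,\qquad E=\bar E+\tilde E,\qquad \xi=\xi(w)+\tilde\xi,
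\end{align*}
where $\tilde\nu,\tilde E,\tilde\xi$ are continuous and periodic with zero mean. The zero-mean part of \eqref{eq:cl} is
\begin{align*}
M\tilde\nu&=\eps^2\I\big(-\nabla_\delta U+\eps Q^{-1}\tilde\xi-\eps K\tilde\nu\big),&
\tilde E&=-\eps\Lambda\I\nabla_EU,&
T\tilde\xi&=-\eps^3\I(L_c\tilde\xi+Q^{-1}\tilde\nu).
\end{align*}
The right-hand sides vanish identically at $\eps=0$. The implicit function theorem gives a solution that is smooth in $\eps$ and in $\bar x=(\bar\delta,\bar E)$ near $x^0$. It satisfies $\tilde\nu=O(\eps^2)$ and $\tilde E=\eps E_1+O(\eps^2)$. Here $E_1=\Lambda\I(J,0)$, with $J$ evaluated along $(\bar\delta+ws,\bar E)$.

By \eqref{eq:static}, the mean part of \eqref{eq:cl} is
\begin{align}\label{eq:mean}
F(\bar x,\eps):=\langle\nabla U\rangle=\eps(p_\eps-\Gamma w,\,0).
\end{align}
Since the $w_A$ are distinct,
\begin{align*}
F=\nabla U_\C(\bar x)+\eps\big\langle(\p_E\nabla U)E_1\big\rangle+O(\eps^2).
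\end{align*}
By Assumption \ref{ass:main}(a), $\nabla^2U_\C(x^0)$ is invertible on the orthogonal complement of $\N_\C\times\{0\}$. A second use of the implicit function theorem gives $\bar x=x^0+O(\eps)$ with $F-\eps(p-\Gamma w,0)\in\N_\C\times\{0\}$. Then \eqref{eq:mean} defines a vector $p_\eps$ with $p_\eps-p\in\N_\C$. It lies in $\1^\perp$ because $\1^T\nabla_\delta U=0$. The resulting solution is out of step.

It remains to compute the cluster sums. Let $\p_A=\1_A^T\nabla_\delta$. As $\p_AU_\C$ vanishes identically,
\begin{align*}
\1_A^T(p_\eps-\Gamma w)=-\sum_i\big\langle\re\big((\p_AJ_i)^*\,\mathcal K_i\I J_i\big)\big\rangle+O(\eps).
\end{align*}
We have $\I J_{iB}=J_{iB}/(j(w_B-w_i))$ and $\p_AJ_{iB}=j\chi_{iB}J_{iB}$, where $\chi_{iB}$ is $1$ if $B=A$, is $-1$ if $i\in A$, and is $0$ otherwise. Moreover $\mathcal K_if=\bar\kappa_if+\frac12(\kappa_{di}-\kappa_{qi})f^*$. The second part produces terms of frequency $2w_i-w_B-w_{B'}$, which is nonzero by admissibility. In the first part only the products with $B=B'$ have nonzero mean. The leading term is therefore
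\begin{align*}
\sum_i\sum_{B\not\ni i}\frac{\chi_{iB}\bar\kappa_i|J_{iB}|^2}{w_B-w_i}=\sum_{B\ne A}\frac{a_{AB}}{w_A-w_B}.
\end{align*}
For the last claim, rescale $s$ by $\sigma$. The period is then fixed, and $\sigma$ is a smooth parameter in both uses of the implicit function theorem.
\end{proof}

\section{THE THRESHOLD FOR GLOBAL CONVERGENCE}\label{sec:main}

We first give a test for a prescribed transfer.

\begin{mythm}\label{thm:test}
Let Assumption \ref{ass:main} hold, and consider the closed loop \eqref{eq:model}, \eqref{eq:controller} with $P=\sqrt g\,p$ and $p\in\1^\perp$.
\begin{itemize}
\item[(i)] If $\|p\|_\C^2<4a_\C$ for every proper partition $\C$, then for all sufficiently small $g$ every solution resynchronizes. The bound on $g$ is uniform on compact sets of such $p$.
\item[(ii)] If $\|p\|_\C^2>4a_\C$ for some partition $\C$ with two clusters, then for all sufficiently small $g$ there is an out-of-step solution.
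\end{itemize}
\end{mythm}
\begin{proof}
Suppose (i) fails. Then there are $\eps_N\to0$, vectors $p_N\to p$ with $p$ satisfying the hypothesis, and solutions that do not resynchronize. By Proposition \ref{prop:balance}(a) we may shift time so that $|\zeta^N|\le C$ on $t\ge0$. The inputs $P_m-P_d$ are then $O(\eps_N)$, uniformly in $t$. We pass to subsequences without changing notation.

\emph{Step 1: choice of the clusters.} Say that a partition $\C$ \emph{occurs} if, along some subsequence, there are times $t_N\ge0$ at which the values of $H_\C$ are bounded. The partition into singletons occurs. Indeed, Proposition \ref{prop:balance}(b) with $R=0$ provides times at which $\D^N\le C$, and \eqref{eq:coercive} bounds $E^N$ at those times.

Choose an occurring partition $\C$ with the fewest clusters, pass to its subsequence, and shift $t_N$ to $0$. Let $s_N\ge0$ be any times at which $H_\C$ is bounded. At these times all frequency differences between clusters tend to infinity in modulus, since otherwise two clusters could be merged. So Proposition \ref{prop:avg} applies, along a subsequence, from any such times.

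\emph{Step 2: the clusters never break up.} Take $h$ strictly larger than $\sup_NH_\C(y^N(0))$ and than every critical value of $U_\C$. We claim that, for large $N$, $H_\C(y^N(t))<h$ for all $t\ge0$.

If not, let $s_N$ be the first time at which the value $h$ is reached. Proposition \ref{prop:avg} applied from time $0$ shows that $s_N>1$ along a subsequence. Applied from time $s_N-1$, it gives a reduced solution of \eqref{eq:free} with
\begin{align*}
H_\C(y(0))\le h=H_\C(y(1)).
\end{align*}
By Proposition \ref{prop:free} this solution is an equilibrium. Then $h$ is a critical value, which is a contradiction.

\emph{Step 3: there is only one cluster.} Suppose $\C$ is proper, and pick $a'$ with $\frac14\|p\|_\C^2<a'<a_\C$. By Step 2 and Proposition \ref{prop:balance}(b), for large $N$ the function $t\mapsto\int_0^t(\D^N-a')\,dt'$ tends to $-\infty$. Let $s_N$ maximize it. Then
\begin{align*}
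\int_{s_N}^{s_N+\tau}\D^N\,dt\le a'\tau\qquad\text{for all }\tau>0.
\end{align*}
Proposition \ref{prop:avg} applied from $s_N$ gives a reduced solution of \eqref{eq:free} with $\int_0^\tau\ell_\C(y)\,dt\le a'\tau$ for all $\tau$. By Proposition \ref{prop:free}, $y$ converges to a $\C$-state, where $\ell_\C\ge a_\C>a'$. This is impossible, so $\C=\{\V\}$.

\emph{Step 4: pole slipping stops.} Now $y^N$ stays in the compact set $\{H_\C\le h\}$, and its velocity differs from the free vector field by $O(\eps_N)$. We use the familiar robustness of gradient-like flows, cf.\ \cite{conley}. Let $\varphi_t$ be the free reduced flow and put
\begin{align*}
\hat H(y)=\int_0^1H_\C(\varphi_ty)\,dt.
\end{align*}
Its derivative along the free vector field is $H_\C(\varphi_1y)-H_\C(y)$. By Proposition \ref{prop:free} this is negative except at the finitely many equilibria.

Choose $r$ so small that the closed $2r$-balls about the equilibria are disjoint coordinate balls, on each of which $\nabla U$ determines $E$ and the angle differences. This is possible by Assumption \ref{ass:main}(a). For large $N$, each crossing of a shell between the radii $r$ and $2r$ lowers $\hat H$ by at least some $\Delta>0$ independent of $N$. Choose $r'<r$ so that, on each closed $r'$-ball, $\hat H$ differs from its value at the center by less than $\Delta/2$.

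For large $N$, $\hat H$ decreases at a rate bounded away from zero outside the $r'$-balls. So $y^N$ visits these balls at arbitrarily late times. An excursion from one of them that leaves the concentric $2r$-ball ends in a ball whose center has a strictly smaller value of $\hat H$. There can be only finitely many such excursions. Hence $y^N$ eventually stays in one $2r$-ball, and the real numbers $\delta_{ik}^N$ are bounded in time.

\emph{Step 5: convergence.} Fix a large $N$ and drop the index. The function $W-\eps^3p^T\delta$ depends on $\delta$ only through the differences $\delta_{ik}$. By \eqref{eq:W} its derivative is
\begin{align*}
-\eps^2(\nu^TK\nu+\xi^TL_c\xi+\D).
\end{align*}
As in \cite{source}, LaSalle's principle shows that $\nu=0$, $\xi\in\mathbb R\1$ and $\nabla_EU=0$ on the limit set. Summing the equations for $M\dot\nu$ gives $\1^TQ^{-1}\xi=0$. Hence $\xi=0$ and $\nabla_\delta U=\eps p$. By the choice of $r$, the limit set is a single point. The solution thus resynchronizes, and this contradiction proves (i).

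For (ii), label the two clusters so that $\1_A^Tp>0$, and put $\Gamma_A=\1_A^T\Gamma\1_A$. Apply Proposition \ref{prop:periodic} to a $\C$-state with $a_{AB}=a_\C$ and to $w=\sigma\Pi\1_A$. It gives
\begin{align*}
\1_A^Tp_\eps=\Gamma_A\sigma+a_\C/\sigma+O(\eps).
\end{align*}
The leading term has minimum $2\sqrt{a_\C\Gamma_A}<\1_A^Tp$ and is unbounded in $\sigma$. For every small $\eps$, the intermediate value theorem yields $\sigma$ with $\1_A^Tp_\eps=\1_A^Tp$. As $p_\eps-p\in\N_\C\cap\1^\perp$, it follows that $p_\eps=p$.
\end{proof}

Recall that $\rho(g)$ is the infimum of $\|P\|$ over all transfers $P$ for which some solution does not resynchronize.

\begin{mythm}\label{thm:law}
Let Assumption \ref{ass:main} hold. Then
\begin{align*}
0<4a\le\liminf_{g\to0}\frac{\rho(g)^2}g\le\limsup_{g\to0}\frac{\rho(g)^2}g\le4\bar a.
\end{align*}
If $\kappa_{di}=\kappa_{qi}$ for all $i$, or if $a=a_\C$ for a partition $\C$ with two clusters, then $a=\bar a$ and
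\begin{align*}
\rho(g)=(2+o(1))\sqrt{ag}.
\end{align*}
\end{mythm}
\begin{proof}
The lower bound follows from Theorem \ref{thm:test}(i), because $\|p\|_\C\le\|p\|$.

For the upper bound, take a proper $\C$ and a $\C$-state with $\bar\ell_\C=\bar a$. We choose the cluster speeds by an electrostatic problem of Stieltjes type \cite{szego}. On $\Pi\N_\C$, maximize
\begin{align*}
\Phi(w)=\sum_{\{A,B\}}a_{AB}\log|w_A-w_B|-\frac12w^T\Gamma w.
\end{align*}
This function tends to $-\infty$ at infinity and when two speeds meet. So it has a maximizer $\hat w$, with distinct cluster values. Since $\Phi$ is invariant under adding multiples of $\1$, the vector $\hat w$ is critical in all of $\N_\C$:
\begin{align}\label{eq:stieltjes}
\sum_{B\ne A}\frac{a_{AB}}{\hat w_A-\hat w_B}=\1_A^T\Gamma\hat w,\qquad A\in\C.
\end{align}
Multiplying by $\hat w_A$ and summing gives $\hat w^T\Gamma\hat w=\sum_{\{A,B\}}a_{AB}=\bar a$. Thus $p=2\Gamma\hat w$ has $\|p\|^2=4\bar a$.

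Apply Proposition \ref{prop:periodic} to this $p$ and to an admissible $w$ near $\hat w$. The vector $p_\eps-p$ is constant on clusters. By \eqref{eq:force} and \eqref{eq:stieltjes}, its cluster sums tend to zero as first $\eps\to0$ and then $w\to\hat w$. Since $\rho(g)\le\sqrt g\,\|p_\eps\|$, the upper bound follows.

Finally, $a_\C\le\bar a_\C$ always holds, with equality if $\C$ has two clusters or if $\kappa_{di}=\kappa_{qi}$ for all $i$. This gives the last claim.
\end{proof}

\begin{myrem}
The constants $a,\bar a$ and the norm do not involve the inertias, the transient time constants or $T$. For two machines satisfying \eqref{eq:sal}, the split state has $\psi_i=E_{fi}/(1+b_{12}x_{di})$. The critical transfer is then
\begin{align*}
|P_1|=(2+o(1))\sqrt{g\,\Gamma_{11}\big(\bar\kappa_1I_2^2+\bar\kappa_2I_1^2\big)},\qquad I_i=\frac{E_{fi}}{b_{12}^{-1}+x_{di}}.
\end{align*}
Here $I_i$ is the sustained current of machine $i$ when the internal bus of the other machine is short-circuited.
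\end{myrem}

\begin{myrem}
Let the network consist of two areas, each satisfying Assumption \ref{ass:main} on its own, and let the weights between the areas tend to zero. The loss of the partition into the two areas tends to zero. A partition with three or more clusters divides one of the areas, and limits of its states restrict to split states of that area. Its loss therefore stays bounded away from zero. Hence $a$ is attained by two clusters when the ties are weak enough. If the whole network satisfies Assumption \ref{ass:main}, Theorem \ref{thm:law} then gives the exact constant for arbitrary $\kappa_{di},\kappa_{qi}$.
\end{myrem}

\begin{myrem}\label{rem:res}
The smaller weights in $\ell_\C$ reflect a real resonance. Take three machines, with all data symmetric under the exchange of $1$ and $3$, with $\kappa_{d1}=\kappa_{q1}$ and with $\kappa_{d2}\ne\kappa_{q2}$. Let $\C$ consist of singletons and let $w_1+w_3=2w_2$. If $\delta_1^0+\delta_3^0-2\delta_2^0$ equals $0$ or $\pi$, then $J_2$ stays real or imaginary, respectively. So $\mathcal K_2$ acts on $\I J_2$ as a scalar, and the proof of \eqref{eq:force} goes through with $\min(\kappa_{d2},\kappa_{q2})$ in place of $\bar\kappa_2$. By strict concavity and symmetry, the maximizer of the corresponding $\Phi$ over $w_1>w_2>w_3$ satisfies $w_1+w_3=2w_2$. Out-of-step solutions with three clusters thus exist with $\|P\|^2/g\to4a_\C<4\bar a_\C$.
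\end{myrem}

The periodic solutions of Proposition \ref{prop:periodic} need not be stable. The last result shows that the exponent $1/2$ cannot be improved by discarding a null set of initial states. It does not use Assumption \ref{ass:main}.

\begin{mythm}\label{thm:open}
Let $p\in\1^\perp$ be such that $\Gamma^+p$ has distinct entries, which holds for almost every $p$. There is $\sigma_0$ such that, for all $\sigma\ge\sigma_0$ and all $g\in(0,1]$, the closed loop with $P=\sigma\sqrt g\,p$ has a nonempty open set of initial states from which $|\w_i-\w_k|\ge c\sigma/\sqrt g$ for all $i\ne k$ and all $t\ge0$.
\end{mythm}
\begin{proof}
Let $w=\Pi\Gamma^+p$ and $\zeta^0=\sigma(w,\xi(w))$. By \eqref{eq:static}, $\zeta^0$ is the equilibrium of the $\zeta$-equations when $\nabla_\delta U$ is omitted. Let $\C$ consist of singletons, so that $U=U_\C+\sum_{i<k}U_{ik}$. Then $U_\C$ is a strictly convex quadratic function of $E$ alone. Call its minimizer $E^0$. The matrix $\mathcal B=-\Lambda\nabla_E^2U_\C$ is Hurwitz, since $\Lambda+\Lambda^T>0$.

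Consider the region $|\zeta-\zeta^0|\le1$, $|E-E^0|\le1$. There $\dot E=O(1)$ and $\dot\nu=O(\eps)$. For large $\sigma$ also $|\nu_i-\nu_k|\ge c\sigma$. Define
\begin{align*}
\hat\nu_i=\nu_i+\frac{\eps^2}{M_i}\sum_{k\ne i}\frac{U_{ik}}{\nu_i-\nu_k},\qquad
\hat E=E-\eps\Lambda\sum_{i<k}\frac{\nabla_E\,\p_{\delta_i}U_{ik}}{\nu_i-\nu_k},\qquad \hat\zeta=(\hat\nu,\xi).
\end{align*}
The corrections are $O(1/\sigma)$. Since $\p_{\delta_i}^2U_{ik}=-U_{ik}$, their derivatives through $\delta$ cancel the terms of \eqref{eq:cl} that contain the $U_{ik}$. What remains is
\begin{align*}
\dot{\hat\zeta}=\eps^2\big(\mathcal A(\hat\zeta-\zeta^0)+O(1/\sigma)\big),\qquad
\dot{\hat E}=\mathcal B(\hat E-E^0)+O(1/\sigma),
\end{align*}
uniformly in $\eps\le1$ and in $\delta$. As long as the solution stays in the region, variation of constants gives
\begin{align*}
|\zeta-\zeta^0|+|E-E^0|\le C\big(|\zeta(0)-\zeta^0|+|E(0)-E^0|+1/\sigma\big).
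\end{align*}
For large $\sigma$ and small initial deviations the right-hand side is below $1/2$. Such solutions never leave the region.
\end{proof}

\begin{myrem}
Local analysis cannot detect the threshold. Under Assumption \ref{ass:main}, a minimizer of $U$ continues to a nondegenerate local minimizer of $U-P^T\delta$, modulo rotation, for all $P$ in a ball that does not depend on $g$. By the argument of Step 5, the associated steady state is asymptotically stable, modulo rotation, for every $g$.
\end{myrem}

\section{CONCLUSIONS}\label{sec:conc}

For lossless sixth-order networks with a complete reduced graph that satisfy Assumption \ref{ass:main}, the transfer up to which a slow dispatch controller resynchronizes every solution is of order $\sqrt g$. The threshold comes from a balance between the power that the controller can supply and the smallest rotor loss of a split network. Its constant is exact when the subtransient damping is equal in both axes, or when two clusters attain the smallest loss.

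In the remaining case we have only the two bounds of Theorem \ref{thm:law}. Their ratio $\bar a/a$ is at most $\max_i\bar\kappa_i/\min(\kappa_{di},\kappa_{qi})$, and closing the gap requires an analysis of resonances such as the one in Remark \ref{rem:res}. Explicit bounds on $g$ are also open. They matter in practice, because the slip at the threshold grows like $g^{-1/2}$, while the model describes a real machine only near the synchronous frequency. Line resistances and excitation control are further possible extensions.

\begin{thebibliography}{99}
\bibitem{source} T. Stegink, C. De Persis, and A. van der Schaft. Optimal power dispatch in networks of high-dimensional models of synchronous machines. arXiv:1603.06688, 2016.
\bibitem{energy} T. Stegink, C. De Persis, and A. van der Schaft. An energy-based analysis of reduced-order models of (networked) synchronous machines. arXiv:1809.05019, 2018.
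\bibitem{trip} S. Trip, M. B\"urger, and C. De Persis. An internal model approach to (optimal) frequency regulation in power grids with time-varying voltages. \emph{Automatica}, 64, 2016.
\bibitem{ishizaki} T. Ishizaki, T. Nishino, and A. Chakrabortty. Equilibrium-independent passivity of power systems: A link between classical and two-axis synchronous generator models. arXiv:2304.00987, 2023.
\bibitem{tricomi} F. Tricomi. Integrazione di un'equazione differenziale presentatasi in elettrotecnica. \emph{Ann. Scuola Norm. Sup. Pisa}, 2, 1933.
\bibitem{gh} J. Guckenheimer and P. Holmes. \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}. Springer, 1983.
\bibitem{asv} A. Arapostathis, S. Sastry, and P. Varaiya. Global behavior of interconnected power systems: Part 1. Memorandum UCB/ERL M81/3, University of California, Berkeley, 1981.
\bibitem{schiffer} J. Schiffer, D. Efimov, and R. Ortega. Global synchronization analysis of droop-controlled microgrids: A multivariable cell structure approach. \emph{Automatica}, 109, 2019.
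\bibitem{zaretskiy} A. Zaretskiy. \emph{Mathematical Models and Stability Analysis of Three-Phase Synchronous Machines}. PhD thesis, University of Jyv\"askyl\"a, 2013.
\bibitem{barabanov} N. Barabanov, J. Schiffer, R. Ortega, and D. Efimov. Almost global attractivity of a synchronous generator connected to an infinite bus. In \emph{Proc. 55th IEEE Conference on Decision and Control}, pages 4130--4135, 2016.
\bibitem{natarajan} V. Natarajan and G. Weiss. Almost global asymptotic stability of a grid-connected synchronous generator. \emph{Math. Control Signals Systems}, 30, 2018.
\bibitem{machowski} J. Machowski, J. Bialek, and J. Bumby. \emph{Power System Dynamics: Stability and Control}. Wiley, 2nd edition, 2008.
\bibitem{skubov} D. Skubov and K. Khodzhaev. \emph{Non-Linear Electromechanics}. Springer, 2008.
\bibitem{hiyama} T. Hiyama, C. Uenosono, and M. Hayashi. Asynchronous operation and resynchronization of a synchronous machine in a power system. \emph{Mem. Fac. Eng. Kyoto Univ.}, 33(4), 1971.
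\bibitem{kron} F. D\"orfler and F. Bullo. Kron reduction of graphs with applications to electrical networks. \emph{IEEE Trans. Circuits Syst. I}, 60(1), 2013.
\bibitem{hale} J. K. Hale. \emph{Ordinary Differential Equations}. Wiley, 1969.
\bibitem{conley} C. Conley. \emph{Isolated Invariant Sets and the Morse Index}. American Mathematical Society, 1978.
\bibitem{szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, Section 6.7. American Mathematical Society, 4th edition, 1975.
\end{thebibliography}

\end{document}
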